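# A Square-Root Headway Law for Safe and String Stable Platooning with Input Constraints and Range-Only Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely input-constrained vehicles can follow one another when each measures its own speed exactly and its gap with a bounded error. The vehicles have second-order dynamics, start at a common speed, and must be safe against unannounced braking of the predecessor. Let $b$ and $a\le b$ be the braking and propulsion limits. Safety is required for range errors up to $\delta$, and performance for errors up to $\nu\le\delta$. For every time headway above $\tau=2\sqrt{(\delta+\nu)/b}$, we construct a decentralized controller that avoids collisions and keeps the gaps bounded. No follower crosses a level of a fixed speed grid more often than the leader, so velocity offsets do not accumulate. Behind a leader cruising at an off-grid speed $V$, the asymptotic gap can be made at most $\tau V+O(\delta)$. No safe controller improves on this by more than $O(\delta)$ in two regimes: for the mean gap at every $V\ge b\tau$ when $\nu=0$, and for every $\nu$ as $V$ approaches a speed limit above $b\tau$. If a safe platoon starts below the headway $\tau\sqrt{b/(a+b)}$, sensor errors alone can force distant followers to lose a fixed fraction of their speed. The design extends to different actuator limits, unknown masses and bounded loads.

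**Index Terms:** Decentralized control; input constraints; measurement errors; string stability; time headway; vehicle platoons.

## I. Introduction

The capacity gained by platooning is set by the time headway, that is, the gap required per unit of speed. Two demands keep the headway from being small. A follower must be able to stop behind a predecessor that brakes without warning. Its reactions must also not grow into stop-and-go waves further back. With an imperfect sensor these demands conflict: the first requires a response to every sign of braking, while the second requires that measurement errors be ignored.

The second demand is string stability [3]. Smallest string stable headways are known for given linear feedback loops [4], and the trade-off with safety has been analyzed for linear following laws [5]. For constant spacing, an impossibility theorem covers nonlinear homogeneous discrete-time controllers [6]. Recent nonlinear designs add collision avoidance to headway-based control [7], [8], using the velocity of the predecessor.

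The first demand is usually met by comparing stopping points [9], [10] or by computing invariant sets [11]. Safe-distance formulas with a given response time also yield capacity estimates [12]. These results certify particular rules. They do not give the smallest gap that a given sensor permits in a string stable platoon.

Our starting point is the funnel controller of Trakas, Bechlioulis and Berger [1], which extends [2] to vehicles with braking and propulsion limits. It avoids collisions and keeps each follower within an offset of the velocity range of its predecessor. The offsets may add up along the platoon, and prescribed upper bounds on the gaps are given up. The headway condition is also severe: in one example it requires more than $385$ s, while the simulation uses $1.1$ s. The authors ask for less conservative safety conditions, and for a design that uses range measurements in place of the predecessor's velocity. We show that the two questions are linked, because the accuracy of the range measurement determines the headway that safety requires.

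The closest result on the sensing side is due to Seeber and Haimovich [13]. In the tradition of the Landau–Kolmogorov inequalities, they show that a signal with second derivative bounded by $b$ and noise bounded by $\delta$ can be differentiated causally with optimal error $2\sqrt{\delta b}$, or $2\sqrt{2\delta b}$ if the differentiator must be exact. We use their finite difference and their device of hiding a parabola in the noise. An estimation bound does not settle the platoon problem, however. The designer chooses the motion of all followers, and could make them oscillate so that braking is easier to detect. Moreover, a follower that obeys a pessimistic estimate turns noise into real braking, which the next follower must take seriously.

The main contributions are the following.

**(C1)** We give a range-only controller for every headway above $\tau=2\sqrt{(\delta+\nu)/b}$, for vehicles that start at a common speed with suitable gaps. It is safe for errors up to $\delta$. For errors up to $\nu$, the gaps are bounded and the number of crossings of each grid speed does not increase along the platoon. A saturated tracking law transfers the safety, gap and velocity bounds to the force model of [1].

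**(C2)** We prove lower bounds for all causal controllers that make each link safe. They match the gap in (C1) up to $O(\delta)$ when $\nu=0$ (for the mean gap, at all speeds $V\ge b\tau$), and for all $\nu$ near a speed limit above $b\tau$. The first case rests on a comparison principle for stopping points, which shows that oscillation cannot help.

**(C3)** For identical vehicles that start below the headway $\tau\sqrt{b/(a+b)}$, we show that safety forces string instability. Admissible sensor errors slow the tail of a long platoon by a fixed fraction of its speed, although the leader never brakes.

### A. Nomenclature

We write $z_+=\max\{z,0\}$. Inequalities for accelerations hold almost everywhere. Upper and lower limits refer to $t\to\infty$. Constants in $O(\delta)$ depend only on $b/a$.

### B. Vehicle dynamics

Vehicle $0$ is the leader and $i=1,\dots,N$ are the followers. The gaps are $q_i=x_{i-1}-x_i$. In the *kinematic model* the input is the acceleration:

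$$\dot x_i=v_i\ge0,\qquad -b_i\le\dot v_i\le a_i,\qquad a_i,b_i>0. \tag{1}$$

The *force model* of [1] is

$$\dot x_i=v_i,\qquad m_i\dot v_i=\varphi_i:=u_i-f_i(t,x_i,v_i)+d_i(t),\qquad \underline u_i\le u_i\le\bar u_i, \tag{2}$$

where $\underline u_i<0<\bar u_i$. At $v_i=0$, a standstill hold replaces $\varphi_i$ by $(\varphi_i)_+$. The unknown load $f_i-d_i$ is locally bounded, measurable in $t$, and locally Lipschitz in the state, uniformly on compact time intervals.

**Assumption 1.** For $t\le0$, all vehicles have the same speed $v^0\in[0,v_{\max}]$. The leader satisfies (1) and $v_0\le v_{\max}$.

**Assumption 2.** Follower $i$ knows $v_i$ exactly, and thus $x_i$ up to an irrelevant constant. It measures $q_i+n_i$ at all times. Its only information about other vehicles is therefore

$$Y_i=x_{i-1}+n_i. \tag{3}$$

We use two error bounds, $\delta_i>0$ and $\nu_i\in[0,\delta_i]$. Safety must hold when $|n_i|\le\delta_i$, and performance when $|n_i|\le\nu_i$. The choice $\nu_i=\delta_i$ is the full worst-case problem. The choice $\nu_i=0$ asks for the nominal performance of a platoon that is certified safe.

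### C. Control objectives

A *controller* is any deterministic rule under which the motion of follower $i$ up to time $T$ is determined by $Y_i$ on $(-\infty,T]$. A trajectory $p$ is *$B$-admissible* if $\dot p$ is nonnegative and locally Lipschitz, $\dot p=v^0$ for $t\le0$, and $\ddot p\ge-B$. It need not respect the speed limit. Given $B_i\ge b_{i-1}$, the objectives are as follows.

**(O1)** *Link-wise safety.* There is $q_i^0$ such that follower $i$ keeps a positive gap for every $B_i$-admissible predecessor, every initial gap of at least $q_i^0$, and every error with $|n_i|\le\delta_i$.

**(O2)** The input constraints are met.

**(O3)** If $|n_j|\le\nu_j$ for all $j$, then, with $\Theta$ independent of $i$ and $N$,

$$\min_{s\le t}v_0(s)-\Theta\le v_i(t)\le\max_{s\le t}v_0(s)+\Theta. \tag{4}$$

**(O4)** For the same errors, the gaps are bounded, and they are as small as possible in steady cruising.

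The results are expressed through

$$\rho_i=\delta_i+\nu_i,\qquad \tau_i=2\sqrt{\rho_i/B_i},\qquad \kappa_i=\frac1{b_i}-\frac1{B_i}. \tag{5}$$

We call the vehicles *identical* if $b_i=B_i=b$, $a_i=a\le b$, $\delta_i=\delta$ and $\nu_i=\nu$ throughout the platoon.

### D. Organization of the paper

Section II presents the controller and Section III its guarantees. Section IV gives the lower bounds, Section V a numerical example, and Section VI the conclusion. The proofs are in the appendices.

## II. Decentralized control design

Each follower generates a reference position $r_i$ with $r_i=x_i$ for $t\le0$. We put $r_0=x_0$ and omit the index $i$ in this section.

### A. Low-level tracking

In model (1) we take $x=r$. In model (2) we choose $\varepsilon,\mu>0$ and apply

$$\sigma=\frac{x-r+2\sqrt{\varepsilon/\mu}\,(v-\dot r)}{\varepsilon},\qquad u=\bar u\min\{1,(-\sigma)_+\}+\underline u\min\{1,\sigma_+\}. \tag{6}$$

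This law commands a fraction of full propulsion or full braking. It uses neither the mass nor the load.

### B. Braking distance

The speed of the predecessor is estimated from below by

$$\hat w(t)=\Big(\frac{Y(t)-Y(t-\tau)-2\delta}{\tau}-\frac{B\tau}{2}\Big)_+. \tag{7}$$

For a headway $\lambda>0$ and $z,w\ge0$, define

$$H(z)=\lambda z+\frac{\kappa z^2}{2},\qquad \Phi(z,w)=\max\Big\{H(z),\ \frac{z^2}{2b}-\frac{w^2}{2B}\Big\}. \tag{8}$$

In [1], the headway term and the relative braking distance are added. Taking their maximum avoids paying twice for the sensor error.

### C. High-level control design

All followers share a grid width $\Theta>0$, an acceleration $a>0$, a decision period $h>0$ and a margin $q_{\min}>0$. The *levels* are $v_{\max}$ and the multiples of $\Theta$ in $[0,v_{\max})$. A *cell* is a closed interval between adjacent levels.

The controller stores a current cell, which initially contains $v^0$ and is the same for all followers. For each level $\ell\in(0,v_{\max})$ it also stores a time stamp $\theta_\ell$, initially $-\tau$. At a decision time $t_k=kh$, $k\ge0$, two tests are available.

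- The *down test* at $\ell$ succeeds if $Y(t'')-Y(t')<\ell(t''-t')-2\nu$ for some $\theta_\ell\le t'<t''\le t_k$.
- The *up test* at $\ell$ succeeds if $Y(t'')-Y(t')>\ell(t''-t')+2\nu$ for some $\theta_\ell\le t'<t''\le t_k-\tau$.

These are deterministic versions of Page's cumulative sum test [14]. Each is computed from running extrema of $Y(t)-\ell t$.

The step $[t_k,t_{k+1}]$ is called *clear* if

$$Y(t_k)-r(t_k)\ge q_{\min}+\delta+2\rho+\Phi\big(\dot r(t_k)+2bh,\ \hat w(t_k)\big), \tag{9}$$

and *braking* otherwise. With $[\ell^-,\ell^+]$ denoting the current cell, the controller acts as follows.

> **Clear step.** If $\dot r(t_k)+ah>\ell^+$, $\ell^+<v_{\max}$, and the up test at $\ell^+$ succeeds, set $\theta_{\ell^+}=t_k-\tau$ and move to the next higher cell. Then, with the updated cell, use $\dot r(t)=\min\{\dot r(t_k)+a(t-t_k),\ \ell^+\}$.
>
> **Braking step.** If $\dot r(t_k)-bh<\ell^-$, $\ell^->0$, and the down test at $\ell^-$ succeeds, set $\theta_{\ell^-}=t_k$ and move to the next lower cell. Then, with the updated cell, use $\dot r(t)=\max\{\dot r(t_k)-b(t-t_k),\ \ell^-\}$.

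This defines $r$ for all time, with $0\le\dot r\le v_{\max}$ and $-b\le\ddot r\le a$.

A braking step is *blocked at $\ell^-$* if the first two conditions hold but the test fails. The follower then refuses to slow down further, although (9) is violated. The main difficulty is to prove that such refusals are safe at every headway above $\tau$.

## III. Stability analysis

**Assumption 3.** The following conditions hold for $i=1,\dots,N$.

- **(P1)** *Actuator authority:* $a\le\min\{a_i,b_i\}$ and $B_i\ge\max\{b_i,b_{i-1}\}$.
- **(P2)** *Decision period:* $h\le\tau_i$ and $2b_ih\le\Theta$.
- **(P3)** *Time headway:* $\lambda_i\ge\max\{\tau_i,\ 4\nu_i/\Theta\}+6h$.
- **(P4)** *Initial gap:* $q_i(0)\ge q_i^0:=q_{\min}+2\delta_i+2\rho_i+H_i(v^0+b_ih)$.

**Remark 1.** Any headways $\lambda_i>\tau_i$ are allowed: take $\Theta\ge\max_i4\nu_i/\tau_i$ and then $h$ small. Condition (P3) involves neither $v_{\max}$ nor the propulsion limit. The corresponding condition in [1] forces $\lambda>2v_{\max}/\underline\alpha$, where $\underline\alpha$ is the guaranteed acceleration.

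For a level $\ell\in(0,v_{\max})$, put $\varsigma_\ell=1$ if the initial cell lies above $\ell$, and $\varsigma_\ell=-1$ otherwise. The *crossing number* $C_\ell(v;t)$ is the supremum of all $j\ge0$ for which there are times $s_1<\dots<s_j\le t$ with $(-1)^k\varsigma_\ell\,(v(s_k)-\ell)>0$ for $k=1,\dots,j$.

**Theorem 1.** *Consider model (1) with the controller of Section II, under Assumptions 1–3.*

*(i) Every follower is link-wise safe, with $q_i\ge q_{\min}$.*

*If $|n_j|\le\nu_j$ for all $j$, then the following also hold.*

*(ii) For every level $\ell\in(0,v_{\max})$, every follower $i$ and every $t$,*

$$C_\ell(v_i;t)\le C_\ell(v_{i-1};t). \tag{10}$$

*In particular, (4) holds. It also holds with $v_{i-1}$ in place of $v_0$.*

*(iii) The gap $q_i$ is bounded by a constant that depends only on $q_i(0)$, the shared parameters and the parameters of link $i$.*

*(iv) If $v_0$ is eventually equal to a constant $V$ that is not a level, then every $v_i$ eventually stays in the cell of $V$, and*

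$$\limsup q_i\le q_{\min}+3\rho_i+H_i(V+2\Theta)+\frac{\Theta^2}{a}+\frac{\lambda_i\Theta}{2}. \tag{11}$$

*Proof.* A failed down test limits the distance that the follower can have lost. Between blocked steps, this loss never exceeds the spacing released by the drop in speed, which gives (i). A successful test proves that the predecessor crossed the level, which gives (ii). The details and the gap bounds are in Appendix A. ∎

**Remark 2.** Inequality (10) is a variation-diminishing property in the sense of [15], restricted to the grid. It is stronger than a range bound. After one stop from full speed, (4) says almost nothing, whereas (10) still prevents any follower from producing a second stop-and-go wave.

**Theorem 2.** *Consider model (2) with the law (6), under Assumptions 1 and 2. Design the references with $\delta_i+\varepsilon$ and $\nu_i+\varepsilon$ in place of $\delta_i$ and $\nu_i$. Let Assumption 3 hold for these values, with design limits $a_i=a$ and $b_i$, and with $q_{\min}\ge2\varepsilon$. Suppose that, whenever $0\le v_i\le v_{\max}+\sqrt{\varepsilon\mu}$,*

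$$\varphi_i/m_i\ge a+\mu\ \text{ if }u_i=\bar u_i,\qquad \varphi_i/m_i\le-b_i-\mu\ \text{ if }u_i=\underline u_i. \tag{12}$$

*Then the closed loop has a unique global solution, which meets the input constraints and satisfies*

$$|x_i-r_i|<\varepsilon,\qquad |v_i-\dot r_i|<\sqrt{\varepsilon\mu}.$$

*The conclusions of Theorem 1 hold for the references. In particular, there is no collision if $|n_i|\le\delta_i$ for all $i$, and (4) holds with offset $\Theta+\sqrt{\varepsilon\mu}$ if $|n_i|\le\nu_i$ for all $i$.*

The proof is in Appendix B.

**Remark 3.** The reference acceleration switches often, and we make no claim about comfort. The proofs of Theorem 1(i) and (ii) are unchanged if any clear step is replaced by a motion with $-b\le\ddot r\le a$ inside the current cell. The design can therefore supervise a smoother controller.

## IV. Lower bounds on the headway

**Theorem 3.** *Consider model (1) under Assumptions 1 and 2, with arbitrary link-wise safe controllers and $q_i(0)\ge q_i^0$.*

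*(i) (Zero errors.) Let all errors vanish, and let $v_0$ be eventually equal to $V\ge\max_i2\sqrt{\delta_ib_{i-1}}$. Then*

$$\liminf\,(x_0-x_N)\ge\sum_{i=1}^N\Big(2V\sqrt{\frac{\delta_i}{b_{i-1}}}-\delta_i\Big)+\frac{V^2}{2}\Big(\frac1{b_N}-\frac1{b_0}\Big). \tag{13}$$

*(ii) (Worst-case errors.) For each $i$ and $\eta>0$ there are $\zeta>0$ and an error with $|n_i|\le\nu_i$ that have the following property. If $v_0$ is eventually equal to some $V\in[B_i\tau_i,v_{\max}]$, all gaps are bounded, and $\limsup v_j\le V+\zeta$ for $j=i-1,i$, then*

$$\limsup q_i\ge\tau_iV+\frac{\kappa_iV^2}{2}-\rho_i-\eta. \tag{14}$$

*(iii) (Forced slowdown.) Let the vehicles be identical, let $v_0\equiv V$, and let $\bar q$ be the mean initial gap. Put $\tau_*=2\sqrt{\rho/(a+b)}$. There are errors bounded by $\nu$ for which*

$$\frac{1}{N\tau_*}\int_0^{N\tau_*}v_N\,dt\le\frac{\bar q+\rho}{\tau_*}+\frac{V^2}{2bN\tau_*}. \tag{15}$$

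*The same holds with $\tau_*/\sqrt2$ in place of $\tau_*$ if link-wise safety is weakened to the absence of collisions in this platoon, for all leader motions and all errors bounded by $\delta$.*

*(iv) (Offset.) Let $v^0=V$ and $0<\Theta\le\min\{V,\sqrt{\nu_iB_i}\}$. Suppose that $v_i(t)\ge\min_{s\le t}\dot p(s)-\Theta$ for all $B_i$-admissible predecessors $p$, all initial gaps of at least $q_i^0$, and all errors bounded by $\nu_i$. Then $q_i^0\ge\nu_iV/\Theta-5\nu_i/2$.*

The proof is in Appendix C. Combining Theorems 1 and 3 gives the headway law.

**Corollary 1.** *Consider identical vehicles (1) under Assumptions 1 and 2. Put $\tau=2\sqrt{(\delta+\nu)/b}$, and assume $v_{\max}>b\tau$. Let $V\in(0,v_{\max})$ denote the eventual speed of the leader.*

*(a) For every $\eta>0$ there is a design which, from initial gaps as in (P4), satisfies (O1)–(O3) and $v_i\le v_{\max}$. For all errors bounded by $\nu$ and all but finitely many $V$, it achieves*

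$$\limsup q_i\le\tau V+3\delta+(13+2b/a)\nu+\eta.$$

*(b) Suppose that link-wise safe controllers with $v_i\le v_{\max}$ achieve $\limsup q_i\le d+\lambda V$ for all $i$, all errors bounded by $\nu$ and all but finitely many $V$. Then $\lambda\ge\tau-(d+\delta+\nu)/v_{\max}$.*

*(c) Let $\nu=0$ and $V\ge b\tau$. For every $N$, the infimum of $\limsup\,(x_0-x_N)/N$ over all link-wise safe controllers lies in $[\tau V-\delta,\ \tau V+3\delta]$.*

*Proof.* In (11), let $\Theta\downarrow4\nu/\tau$, $h\downarrow0$, $\lambda\downarrow\tau$ and $q_{\min}\downarrow0$. The bound tends to $\tau V+3\rho+10\nu+4\nu^2b/(\rho a)$, uniformly in $V$. Since $\nu\le\rho/2$, this proves (a). For (b), apply (14) with $V\uparrow v_{\max}$, and then let $\eta\downarrow0$. Part (c) follows from (13) and (a), with $\Theta$ chosen so that $V$ is not a level. ∎

**Remark 4.** If $\bar q+\rho=\lambda V$ with $\lambda<\tau_*$, the right side of (15) tends to $(\lambda/\tau_*)V$ as $N\to\infty$. No safe controller then satisfies (4) for all $N$ with $\Theta<(1-\lambda/\tau_*)V$. Since $\tau_*/\sqrt2\ge\tau/2$, even trusting the other followers to run a known controller can lower the critical headway by at most a factor of two. Theorem 3(iv) shows that, for a link-wise offset, the term $4\nu/\Theta$ in (P3) is necessary up to a factor of four.

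## V. Numerical example

We evaluate the guarantees for Case 2 of [1]. No simulation is involved. The masses are $2600$ and $400$ kg, the propulsion limits are $0.2g$ and $0.8g$, and the braking limit is $g$. The grade is $0.05$ rad, the disturbance bound is $150$ N, and $v_{\max}=26$ m/s. With the resistance coefficients of [1], every vehicle can accelerate at $1.18$ m/s² and brake at $8.94$ m/s². The leader brakes at $5$ m/s².

In SI units, (12) holds with $a=1$, $b_i=B_i=8$, $\mu=0.16$ and $\varepsilon=0.01$. Let the range error be at most $4$ cm, for both safety and performance. The design values are then $\delta=\nu=0.05$, so $\tau\approx0.224$ s. With $h=0.01$ and $q_{\min}=0.02$, Theorem 2 covers the following designs.

| Headway $\lambda$ | Grid width $\Theta$ | Offset in (4), for every $N$ | Initial gap needed at $18$ m/s |
|---|---|---|---|
| $1.1$ s | $0.20$ m/s | $0.24$ m/s | $20.21$ m |
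| $0.3$ s | $0.85$ m/s | $0.89$ m/s | $5.75$ m |

The first row covers the headway and the initial gap of $20.7$ m simulated in [1]. For this platoon, the theorem in [1] requires $\lambda>385.7$ s, with exact range and relative velocity.

## VI. Conclusion

Under input constraints, a bounded range error acts like a reaction time of $2\sqrt{(\delta+\nu)/b}$. Every larger headway allows safety and non-accumulating velocity bounds at all platoon lengths. The constant is optimal for nominal performance, and for worst-case performance near the speed limit.

We have not determined the exact constant for $\nu>0$ at speeds well below the limit. There, for identical vehicles and $V\ge b\tau$, (13) and Corollary 1(a) locate it within a factor $\sqrt2$. Actuator lag and errors in a vehicle's own speed measurement are outside the model.

## Appendix A. Proof of Theorem 1

Fix a link and drop its index. Let $p$ be the trajectory of the predecessor, and write

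$$w=\dot p,\qquad v=\dot r,\qquad q=p-r,\qquad \bar w(t)=\frac{p(t)-p(t-\tau)}{\tau}.$$

In Steps 1–4, $p$ is any $B$-admissible trajectory and $|n|\le\delta$.

*Step 1: Preliminary estimates.* From $\dot w\ge-B$ we get $w\ge\bar w-B\tau/2$. Since $2\rho=B\tau^2/2$, (7) gives

$$\hat w\le w,\qquad\text{and}\qquad \hat w\ge\bar w-B\tau\ \text{ if }|n|\le\nu. \tag{16}$$

The inequality $z^2-w^2\le2z(z-w)$ yields

$$\frac{z^2}{2b}-\frac{w^2}{2B}\le\frac{\kappa z^2}2+\frac{z(z-w)}{B},\qquad\text{so}\quad \Phi(z,w)=H(z)\ \text{ if }w\ge z-B\lambda. \tag{17}$$

By (P1), $\kappa\ge0$. Hence $\Phi$ is nondecreasing in $z$ and nonincreasing in $w$. Define the measured clearance $\gamma=Y-r-q_{\min}-\delta$, so that $q\ge q_{\min}+\gamma$.

*Step 2: Anchors.* We name each step by its starting time. An *anchor* is a clear or blocked step, and we count $[-h,0]$ as clear. For an anchor $s$, put $z_s=v(s+h)+bh$. Since $\dot v\ge-b$, and all other steps apply full braking until standstill,

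$$v(t)\le\big(z_s-b(t-s)\big)_+\quad\text{from $s$ to the next anchor.} \tag{18}$$

At a clear step we have

$$\gamma(s)\ge2\rho+\Phi(z_s,w(s)). \tag{19}$$

For $s\ge0$, this follows from (9), (16) and $z_s\le v(s)+2bh$. For $s=-h$, it follows from (P4) and (17).

Now let $T$ be blocked at $\ell$, and let $s<T$ be the last anchor that is not blocked at $\ell$. The current cell lies above $\ell$. Thus $\theta_\ell$ is either $-\tau$, or $t_k-\tau$ for a clear step $t_k\le s$. In both cases $\theta_\ell\le\min\{s,T-\tau\}$. The failure of the down test therefore gives

$$Y(T)-Y(t')\ge\ell(T-t')-2\nu\qquad\text{for }\min\{s,T-\tau\}\le t'\le T. \tag{20}$$

Taking $t'=T-\tau$ and using (7) and (16), we obtain

$$w(T)\ge\ell-B\tau. \tag{21}$$

*Step 3: Clearance at blocked steps.* We prove by induction over the blocked steps that

$$\gamma(T)\ge H(\ell). \tag{22}$$

Let $s$ be as in Step 2 and $z=z_s$. On $[s,T]$ we have $v(t)\le\max\{z-b(t-s),\ell\}$, with equality on $[s+h,T]$. Therefore

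$$\gamma(T)\ge\gamma(s)+A-\frac{(z-\ell)^2}{2b},\qquad A:=Y(T)-Y(s)-\ell(T-s). \tag{23}$$

Since $T$ is blocked, $v(T)<\ell+bh$. This implies $T-s>(v(s+h)-\ell)/b$.

For any $w_0\le\min\{w(s),v(s+h)\}$, the time $t'=s+(w_0-\ell)_+/B$ thus lies in $[s,T]$. Admissibility gives $p(t')-p(s)-\ell(t'-s)\ge(w_0-\ell)_+^2/(2B)$. Applying (20) at $s$ and at $t'$, we obtain

$$A\ge-2\nu,\qquad A\ge\frac{(w_0-\ell)_+^2}{2B}-2\rho. \tag{24}$$

*Case 1: $s$ is clear.* Take $w_0=\min\{w(s),z-bh\}$. By (17), $\Phi(z,w(s))=\Phi(z,w_0)$. By (19), (23) and (24), it suffices to show $\psi(\ell)\le\Phi(z,w_0)$, where

$$\psi(\xi)=H(\xi)+\frac{(z-\xi)^2}{2b}-\frac{(w_0-\xi)_+^2}{2B}.$$

The function $\psi$ is convex because $B\ge b$. Its values at $0$ and $z$ are $z^2/(2b)-w_0^2/(2B)$ and $H(z)$, whose maximum is $\Phi(z,w_0)$. As $\ell\in[0,z]$, (22) follows.

*Case 2: $s$ is blocked at another level.* That level is $\ell+D$ with $D\ge\Theta$, and $z=\ell+D+bh$. Since $bh\le D$,

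$$\frac{(z-\ell)^2}{2b}\le\frac{\kappa D^2}{2}+\frac{D^2}{2B}+2hD.$$

If $D\ge B\tau$, take $w_0=\ell+D-B\tau$, which is allowed by (21) applied at $s$. Then

$$\frac{D^2}{2B}-A\le\frac{D^2-(D-B\tau)^2}{2B}+2\rho=\tau D.$$

If $D<B\tau$, the first bound in (24) gives

$$\frac{D^2}{2B}-A\le\Big(\frac\tau2+\frac{2\nu}{\Theta}\Big)D.$$

By (P3), both right sides are at most $(\lambda-6h)D$. The induction hypothesis and (23) now give

$$\gamma(T)\ge H(\ell+D)-\lambda D-\frac{\kappa D^2}{2}\ge H(\ell).$$

*Step 4: Assertion (i).* Every anchor satisfies

$$\gamma(s)\ge\Big(\frac{z_s^2}{2b}-\frac{w(s)^2}{2B}\Big)_+. \tag{25}$$

For a clear step this follows from (19). For a step blocked at $\ell$, we have $z_s=\ell+bh$ with $bh\le\ell$. By (17) and (21), the bracket is at most $\kappa\ell^2/2+(\tau+2h)\ell\le H(\ell)$, so (22) applies.

By (18), until the next anchor the gap decreases at a rate of at most

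$$F(t)=\big(z_s-b(t-s)\big)_+-\big(w(s)-B(t-s)\big)_+.$$

Because $B\ge b$, once $F$ is positive it stays nonnegative. Hence $\int_s^tF\le\big(\int_s^\infty F\big)_+$, which is the right side of (25). Thus $q\ge q_{\min}$ at all times.

*Step 5: Assertion (ii).* From now on, $|n|\le\nu$. A successful down test at $\ell$ gives $p(t'')-p(t')<\ell(t''-t')$. So $w<\ell$ at some time strictly between the old and the new value of $\theta_\ell$. In the same way, a successful up test gives such a time with $w>\ell$.

The stamps increase, and the cell changes across $\ell$ alternate in direction, starting away from the initial side. The number of these changes up to time $t$ is therefore at most $C_\ell(w;t)$. The speed $v$ passes to the other side of $\ell$ only in a step with such a change, and then exactly once. This proves (10).

By induction, no follower passes a level that the leader has not passed. Apply this to the largest level strictly below $\min_{s\le t}v_0(s)$ and to the smallest level strictly above $\max_{s\le t}v_0(s)$. At the ends of the grid, use $0\le v_i\le v_{\max}$ instead. This gives (4). The same argument applies with $v_{i-1}$ in place of $v_0$.

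*Step 6: Assertion (iii).* Fix $t\ge0$. Let $s\le t$ be the last braking step, or $s=0$ if there is none. By (9),

$$q(s)\le\max\{q(0),\ q_{\min}+3\rho+\Phi(v_{\max}+\Theta,0)\}.$$

On $[s+h,t]$, the follower either accelerates at rate $a$ or is held at a level. Acceleration lasts at most $v_{\max}/a$ in total. Together with the first step, it adds at most $v_{\max}(h+v_{\max}/a)$ to the gap. A hold at $v_{\max}$ adds nothing.

Each lower level is held on at most one interval. The stamp of that level is no later than the start of this interval, and the up test fails at every decision time before its end. Up to $\tau+h$ before the end, the gap thus grows by at most $4\nu$. The whole hold adds at most $4\nu+(\tau+h)v_{\max}$. There are at most $v_{\max}/\Theta$ such holds, which proves (iii).

*Step 7: Assertion (iv).* Let $[\ell^-,\ell^+]$ be the cell of $V$. By (i) and (iii), every vehicle has long-run mean speed $V$. Assume inductively that $w\in[\ell^-,\ell^+]$ and $\dot w\le a$ after some time $t_*$. This holds for the leader.

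A cell change across a level after $t_*+\tau$ sets its stamp to at least $t_*$. From then on, the down test fails if the level is at most $\ell^-$, and the up test fails if it is at least $\ell^+$. Hence the follower changes cell only finitely often. Its final cell contains its mean speed $V$, and so equals $[\ell^-,\ell^+]$. This continues the induction.

We now consider only times so late that the cell is constant, $v,w,\bar w$ lie in it, and $\dot{\bar w}\le a$. Put

$$Q=q_{\min}+3\rho+H(\ell^++2bh),\qquad \chi=\min\{\bar w+2bh,\ \ell^+\}.$$

If $q(t_k)\ge Q$ and $v(t_k)\le\bar w(t_k)+4bh$, then (16) and (P3) give $v(t_k)+2bh-\hat w(t_k)\le B\lambda$. By (17), the step is clear.

Consider a maximal run of steps with $q(t_k)\ge Q$. In a braking step of the run, $v(t_k)>\bar w(t_k)+4bh$, so $v\ge\chi$ throughout the step. In a clear step, $v$ rises at rate $a$ until it reaches $\ell^+$, while $\dot\chi\le a$. Consequently $v\ge\chi$ holds from at most $\Theta/a$ after the start of the run until its end. During that time,

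$$\dot q\le(w-\bar w)-\frac{2bh}{\Theta}\,(\ell^+-\bar w).$$

The function $p(t)-\tau^{-1}\int_{t-\tau}^tp$ is a primitive of $w-\bar w$, with values in $[\ell^-\tau/2,\ \ell^+\tau/2]$. The first term therefore contributes at most $\Theta\tau/2$ over any interval. The integral of $\ell^+-\bar w\ge0$ diverges because $V<\ell^+$. Hence every run ends.

Each later run starts with $q<Q+\Theta h$, and this bound also holds outside the runs. Therefore

$$\limsup q\le Q+\Theta\Big(h+\frac{\Theta}{a}+\frac{\tau}{2}\Big).$$

Since $\ell^++2bh\le V+2\Theta$ and $h+\tau/2\le\lambda/2$, this gives (11). ∎

## Appendix B. Proof of Theorem 2

The reference $r_i$ depends only on $x_{i-1}+n_i$, so the vehicles can be treated in order. Given $r$, equations (2) and (6) form a locally Lipschitz system with reflection at $v=0$. The one-dimensional reflection map is Lipschitz in the supremum norm. Picard iteration therefore gives a unique solution, which continues as long as it is bounded.

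Put $e=x-r$ and $c=2\sqrt{\varepsilon/\mu}$. Then $c\dot e+e=\varepsilon\sigma$ and $e(0)=\sigma(0)=0$. As long as $|\sigma|\le1$, we have $|e|<\varepsilon$ and $|\dot e|<2\varepsilon/c=\sqrt{\varepsilon\mu}$. Suppose that $|\sigma|$ first reaches $1$ at $t_*$.

If $\sigma(t_*)=1$, then $\dot e(t_*)>0$, so $v>0$ near $t_*$. Moreover, $u\to\underline u$ as $t\uparrow t_*$. By (12), just before $t_*$,

$$\varepsilon\dot\sigma=\dot e+c(\dot v-\ddot r)\le\sqrt{\varepsilon\mu}-c\mu+o(1)<0.$$

This contradicts the choice of $t_*$. The case $\sigma(t_*)=-1$ is excluded in the same way, because $\dot v\ge\varphi/m$ also holds at standstill. Thus $|\sigma|<1$ always, and the solution is global.

Finally, $Y_i=r_{i-1}+(n_i+x_{i-1}-r_{i-1})$. Hence $Y_i$ measures the $B_i$-admissible trajectory $r_{i-1}$ with an error of at most $|n_i|+\varepsilon$, and Theorem 1 applies to the references. ∎

## Appendix C. Proof of Theorem 3

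Let $S_i=x_i+v_i^2/(2b_i)$ be the stopping point of vehicle $i$. By (1), it is nondecreasing.

*Step 1: Hidden braking.* Consider a run and a time $T\ge0$. Let $\tilde p$ be $B_i$-admissible with $\tilde p(0)\ge x_{i-1}(0)$. Then

$$|\tilde p-x_{i-1}-n_i|\le\delta_i\ \text{ on }(-\infty,T]\quad\Longrightarrow\quad S_i(T)\le\sup\tilde p. \tag{26}$$

Indeed, the predecessor $\tilde p$ with the error $x_{i-1}+n_i-\tilde p$ produces the same signal $Y_i$ up to $T$, and hence the same motion of the follower. Whatever the follower does afterwards, it reaches $S_i(T)$. By (O1), it stays behind $\tilde p$.

*Step 2: Assertion (i).* Put $c_i=\limsup\,(S_i-Vt)$. We first show that

$$\limsup\,(x_i-Vt)\le c_i-\frac{V^2}{2b_i}. \tag{27}$$

For $c>c_i$, let $\xi=x_i-Vt-c+V^2/(2b_i)$. From $v_i^2\ge2Vv_i-V^2$ we get $\xi+(V/b_i)\dot\xi\le S_i-Vt-c\le0$ for large $t$. Hence $\limsup\xi\le0$, which proves (27).

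Next we compare consecutive vehicles. Write $x,v,S,b$ for the quantities of vehicle $i-1$, and put $\delta=\delta_i$ and $\tau_0=2\sqrt{\delta/b}\le V/b$. We claim that

$$c_i\le c_{i-1}-V\tau_0+\delta. \tag{28}$$

Fix $c>c_{i-1}$ and any sufficiently late time. Shift the origins of time and space so that this time is $0$ and $c=V^2/(2b)$. By (27), we have $S(t)\le Vt+c$ and $x(t)\le Vt$ for $t\ge0$.

Let $t_1=\max\{t\in[0,\tau_0]:S(t)\le c\}$. Let $\hat x$ agree with $x$ until $t_1$ and then brake at rate $b$ to rest, and denote its speed by $\hat v$. Then $\sup\hat x\le c$. The difference $e=x-\hat x$ satisfies $e\ge0$ and $\dot e\ge0$. We show that

$$e(t)\le bt^2/2\qquad\text{on }[0,\tau_0]. \tag{29}$$

This is trivial if $t_1=\tau_0$. Otherwise $S(t_1)=c$. The function $\hat x+bt^2/2-Vt$ is convex, and it is nonpositive at $t=0$ and at $t=V/b$. It is therefore nonpositive in between. On $[t_1,\tau_0]$ this gives

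$$\hat v^2=2b(c-\hat x)\ge(V-bt)^2,\qquad e+\frac{\dot e\,(2\hat v+\dot e)}{2b}=S-c\le Vt.$$

If $e>bt^2/2$ and $\dot e\ge bt$ held at the same time, the left side of the second relation would exceed $bt^2/2+t(2V-bt)/2=Vt$. Thus $e-bt^2/2$ decreases wherever it is positive. It is nonpositive at $t_1$, so (29) holds.

By (29), $0\le e\le2\delta$ up to time $\tau_0$. Applying (26) to $\tilde p=\hat x+\delta$ yields $S_i(\tau_0)\le c+\delta$. The late time and $c>c_{i-1}$ were arbitrary, so (28) follows.

Now sum (28) over $i$, apply (27) to vehicle $N$, and use $c_0=\lim(x_0-Vt)+V^2/(2b_0)$. This proves (13).

*Step 3: Assertion (ii).* Drop the index from the parameters of link $i$. Fix $\vartheta\in(0,1)$ and put $\tau'=\sqrt\vartheta\,\tau$. For $P$ large enough there is a function $e$ on $[0,P]$ with the following properties:

- $\dot e$ is Lipschitz, $\ddot e\ge-B$, and $e(0)=\dot e(0)=0$;
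- $e$ is nondecreasing on $[0,P-\tau']$;
- $e(t)=\vartheta\rho-B(t-P+\tau')^2/2$ on $[P-\tau',P]$.

Then $|e|\le\vartheta\rho$. Let $n_i=0$ for $t\le0$, and $n_i(t)=(\nu/\rho)\,e(t-kP)$ on $(kP,(k+1)P]$ for $k\ge0$.

Since the gaps are bounded, vehicles $i-1$ and $i$ both have long-run mean speed $V$. The identity $|y|=2y_+-y$ shows that the upper long-run mean of $|v_{i-1}-V|+|v_i-V|$ is at most $4\zeta$. Its integral is therefore at most $5\zeta P$ over infinitely many periods $[s,T]=[kP,(k+1)P]$. The speeds are Lipschitz, so on these periods they lie within some $\omega$ of $V$. Here $\omega\to0$ as $\zeta\to0$, uniformly in $V$.

For such a period, let $\tilde p=x_{i-1}$ until $s$, and let

$$\tilde p(t)=x_{i-1}(s)+v_{i-1}(s)(t-s)+e(t-s)\qquad\text{on }[s,T].$$

After $T$, let $\tilde p$ brake at rate $B$ to rest. For small $\omega$ this trajectory is $B$-admissible, since $V\ge B\tau>B\tau'$.

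Up to $s$ we have $|\tilde p-x_{i-1}-n_i|\le\nu\le\delta$. On $(s,T]$ this quantity is at most $2\omega P+\vartheta\delta$, which is at most $\delta$ for small $\omega$. Now (26) gives

$$x_i(T)+\frac{V^2}{2b}\le x_{i-1}(T)-V\tau'+\vartheta\rho+\frac{V^2}{2B}+O(\omega).$$

Choosing $\vartheta$ close to $1$, and then $\zeta$ small, proves (14).

*Step 4: Assertion (iii).* We construct the errors link by link, as in the indistinguishability arguments used for clock synchronization [16]. Put $T_i=i\tau_*$. Given $x_{i-1}$, let $\hat x$ agree with it until $T_{i-1}$ and then brake fully to rest. Up to $T_i$, the difference $e=x_{i-1}-\hat x$ satisfies

$$0\le e\le(a+b)\tau_*^2/2=2\rho.$$

Choose $n_i=(\nu/\rho)(\rho-e)$ up to $T_i$, and $n_i=0$ afterwards. For $\tilde p=\hat x+\rho$ we have $\tilde p-x_{i-1}-n_i=(\delta/\rho)(\rho-e)$ up to $T_i$. Hence (26) gives $S_i(T_i)\le S_{i-1}(T_{i-1})+\rho$. By induction,

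$$x_N(T_N)\le x_0(0)+\frac{V^2}{2b}+N\rho.$$

Since $x_N(0)=x_0(0)-N\bar q$, this is (15).

For the weaker notion of safety, put $T_i=i\tau_*/\sqrt2$. Compare the given run with a second run $x'$, in which the leader brakes fully from time $0$. Suppose that $x_{i-1}=x'_{i-1}$ up to $T_{i-1}$. Then $e=x_{i-1}-x'_{i-1}$ satisfies $|e|\le\rho$ up to $T_i$. Use the errors $-\nu e/\rho$ in the first run and $\delta e/\rho$ in the second until $T_i$, and zero errors afterwards. The two signals $Y_i$ agree up to $T_i$, so $x_i=x_i'$ up to $T_i$.

The second run has no collision. Therefore $x_N(T_N)=x'_N(T_N)\le x_0(0)+V^2/(2b)$, which proves the claim.

*Step 5: Assertion (iv).* Drop the index, and put $\beta=\Theta^2/\nu\le B$ and $\Delta=2\nu/\Theta$. Let $p$ start with gap $q^0+\nu$ and decelerate at rate $\beta$ from time $0$ to rest, with zero error.

For $t_1\ge0$, consider the trajectory that equals $p-\nu$ until $t_1$ and then keeps its speed. It is admissible and has initial gap $q^0$. It stays within $\nu$ of $p$ until $t_1+\Delta$, because $\beta\Delta^2/2=2\nu$. Until then, it produces the same measurements as $p$ under an error bounded by $\nu$. The hypothesis therefore gives $v_i(t)\ge\dot p(t-\Delta)-\Theta$ for all $t\ge0$.

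Integrating and using safety, we obtain

$$(V-\Theta)\Delta+\frac{(V-\Theta)^2}{2\beta}\le q^0+\nu+\frac{V^2}{2\beta}.$$

This rearranges to $q^0\ge\nu V/\Theta-5\nu/2$. ∎

## References

[1] P. S. Trakas, C. P. Bechlioulis, and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964, 2026.

[2] T. Berger and B. Besselink, "String stability and guaranteed safety via funnel cruise control for vehicle platoons," 2026.

[3] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[4] S. Klinge and R. H. Middleton, "Time headway requirements for string stability of homogeneous linear unidirectionally connected systems," *Proc. IEEE Conf. Decision and Control*, 2009.

[5] X. Li, "Trade-off between safety, mobility and stability in automated vehicle following control: An analytical method," *Transp. Res. Part B*, vol. 166, 2022.

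[6] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[7] D. Theodosis, A. Samii, and N. Bekiaris-Liberis, "A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees," arXiv:2607.24228, 2026.

[8] G. Barkai, J. Kreiss, V. S. Varma, and I.-C. Morarescu, "Transient-safe platooning via dynamic headway," arXiv:2606.16374, 2026.

[9] P. G. Gipps, "A behavioural car-following model for computer simulation," *Transp. Res. Part B*, vol. 15, 1981.

[10] S. Shalev-Shwartz, S. Shammah, and A. Shashua, "On a formal model of safe and scalable self-driving cars," arXiv:1708.06374, 2017.

[11] S. Sadraddini, S. Sivaranjani, V. Gupta, and C. Belta, "Provably safe cruise control of vehicular platoons," arXiv:1706.01195, 2017.

[12] Y.-Y. Wang and H.-Y. Wei, "Safe driving capacity of autonomous vehicles," arXiv:1806.01777, 2018.

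[13] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021.

[14] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[15] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[16] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, 2006.
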